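\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\HH{\mathbb H}
\def\Z{\mathbb Z}
\def\RP{\mathbb{RP}}
\def\M{\mathcal M}
\def\F{\mathcal F}
\def\Sn{\mathcal S^n}

\title{Polyak's convexity theorem beyond three quadratic forms:\\ exact criteria and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Polyak's convexity theorem, and its generalization by Song and Xia, from three generating quadratic forms to any number. Take $k$ real forms with a positive definite combination in $n>\max\{2k-4,(k-1)(k-3)\}$ variables. Their joint numerical range is convex if and only if it is convex on the kernel of every nonzero positive semidefinite combination. The bound on $n$ is exact for $k=3,4$, and its quadratic order is optimal. For four real forms and for five Hermitian forms with a positive definite combination, we determine all nonconvex cases in every dimension. The same criteria decide when Yuan's lemma and the S-lemma hold throughout the span of the forms.
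\end{abstract}

\section{Introduction}

Dines \cite{Dines} proved in 1941 that two real quadratic forms always have a convex joint numerical range. Brickman \cite{Brickman} obtained the analogue on the unit sphere of $\R^n$, $n\ge3$, in 1961. From it Polyak \cite{Polyak} derived in 1998 the convexity for three forms with a positive definite combination. In 2021, Song and Xia \cite{SX} extended this conclusion to all families generated by three such forms. With four generators the conclusion can fail, and for an unrestricted number of forms convexity is NP-hard to decide \cite{RG}. On the complex unit sphere, the classical theory ends with three Hermitian matrices \cite{AP}.

For more generators, the conditions known to us are one-sided. Gutkin, Jonckheere and Karow \cite{GJK} prove convexity when an extreme eigenvalue of the nontrivial combinations has constant multiplicity and its eigenspaces do not cover the whole space. Related sufficient conditions are due to Sheriff \cite{Sheriff} and Dymarsky \cite{Dym}. In the other direction, Dymarsky, Gryazina, Volodin and Polyak \cite[Proposition B.1]{DGVP} certify nonconvexity by a semidefinite combination with a two-dimensional kernel. They propose to test convexity by searching for such defects of the boundary, relying on the conditions just mentioned. Li and Poon \cite{LP} prove that Hermitian joint numerical ranges are star-shaped once the dimension exceeds a bound cubic in the number of matrices, which justifies a boundary test in that regime. More recently, Tuan and Huy \cite{TH} characterize convexity of the range of three forms plus the nonnegative orthant, and Uribe-Vargas \cite{UV} describes the critical values of a quadratic map through its determinantal hypersurface.

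Our main result is a necessary and sufficient condition for any number $k$ of generators with a positive definite combination. If
\[
n>\nu(k):=\max\{2k-4,\ (k-1)(k-3)\},
\]
then the range is convex exactly when it contains the boundary of its convex hull. No genericity or multiplicity assumption is made. Since $\nu(3)=2$ and the boundary condition is automatic for three forms, this contains the theorems of Polyak and of Song and Xia.

We then make the criterion explicit, in every dimension, in the first real case and the first complex case beyond the classical theorems. For four real forms and $n\ge5$, the obstruction of \cite{DGVP} turns out to be the only one. We also construct nonconvex ranges with $n>k^2/40$ that contain the whole boundary of their convex hull. Thus a boundary test can fail even when there are far more variables than forms.

Our topological tool is the incidence space of Agrachev and Lerario \cite{Agrachev,AL}. It was applied to two forms by Lerario \cite{Lerario} and to three by Blekherman and Dunbar \cite{BD}. Here it supplies a \emph{connected} set of combinations of small index, to which the Fenchel--Bunt theorem applies.

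Section 2 proves the main theorem. Section 3 gives the explicit criteria, and Section 4 treats sharpness. Sections 5 and 6 contain the applications to Yuan's lemma and the S-lemma. Section 7 lists what remains open.

\medskip\noindent{\bf Notations.}
We identify a matrix in the space $\Sn$ of real symmetric matrices with its quadratic form. The number of positive eigenvalues of $A$ is $i_+(A)$, and $A\succeq0$ means that $A$ is positive semidefinite. For subspaces $\M\subset\Sn$ and $V\subset\R^n$, the restrictions to $V$ of the forms in $\M$ make up the space $\M|_V$. We write $|\cdot|$ for the Euclidean norm, $S^{r-1}$ for the unit sphere of $\R^r$, and $\Delta_m$ for the unit simplex of $\R^m$. Cohomology has coefficients in $\Z_2$.

\section{Polyak's theorem for any number of generators}

We first recall the results to be extended. The joint numerical range of $B_1,\dots,B_m\in\Sn$ is the cone $\{(x^TB_1x,\dots,x^TB_mx):x\in\R^n\}$.

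\begin{theorem}[\cite{Dines,Polyak,SX}]\label{th:old}
The joint numerical range of $B_1,\dots,B_m$ is convex if these matrices lie in the span of two matrices. It is also convex if $n\ge3$ and they lie in the span of three matrices with a positive definite combination.
\end{theorem}

\begin{definition}
A subspace $\M\subset\Sn$ is \emph{definite} if it contains a positive definite matrix. Given a basis $A_1,\dots,A_k$ of $\M$, put
\[
q(x)=(x^TA_1x,\dots,x^TA_kx),\qquad R=q(\R^n),\qquad K={\rm conv}\,R .
\]
A definite space $\M$ is \emph{hollow} if $\partial K\subset R$ and $R\ne K$.
\end{definition}

A change of basis acts on $R$ and $K$ by a linear isomorphism. The cone $K$ has interior points because the $A_i$ are independent. If $\M$ is definite, then $q(S^{n-1})$ is a compact subset of an open half-space whose boundary passes through the origin. Hence $R$ and $K$ are closed, and $K$ contains no line.

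\begin{theorem}\label{th:main}
Let $\M\subset\Sn$ be definite of dimension $k$, and let $n>\nu(k)$. The following are equivalent:
\begin{itemize}
\item[(a)] The joint numerical range of any $B_1,\dots,B_m\in\M$ is a convex cone.
\item[(b)] $R$ is convex.
\item[(c)] $q(\ker P)$ is convex for every nonzero $P\in\M$ with $P\succeq0$.
\item[(d)] $\partial K\subset R$.
\end{itemize}
The implications (a)$\Leftrightarrow$(b)$\Rightarrow$(c)$\Leftrightarrow$(d) hold for every $n$.
\end{theorem}

The proof needs three lemmas. For $C_1,\dots,C_r\in\Sn$ and $c\in\R^r$, write
\[
g(x)=(x^TC_1x,\dots,x^TC_rx),\qquad C(c)=\sum_{i=1}^r c_iC_i .
\]
We call $g$ \emph{anisotropic} if $g(x)\neq0$ for all $x\ne0$.

\begin{lemma}\label{le:proj}
If $\M$ is hollow of dimension $k$, then $k\ge3$, and there are linearly independent $C_1,\dots,C_{k-1}\in\M$ for which $g:\R^n\to\R^{k-1}$ is anisotropic and surjective.
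\end{lemma}
\begin{proof}
Dines's theorem gives $k\ge3$. Take $y\in K\setminus R$, so that $y\in{\rm int}\,K$. Let $T:\R^k\to\R^{k-1}$ be linear with kernel $\R y$, and put $g=T\circ q$.

If $g(x)=0$ with $x\ne0$, then $q(x)=ty$, and $t>0$ by definiteness. This gives $y\in R$, a contradiction. Next, let $v\in\R^k$. The line $v+\R y$ meets $K$ because $y\in{\rm int}\,K$, but it is not contained in $K$. So it meets $\partial K\subset R$, and $Tv$ is a value of $g$.
\end{proof}

For $Z\subset S^{r-1}$, consider the incidence space
\[
E(Z)=\{(c,[x])\in Z\times\RP^{n-1}:\ c^Tg(x)>0\}.
\]
Let $\alpha$ denote the generator of $H^1(\RP^{n-1})$ and also its pullbacks. We call $Z$ \emph{essential} if $\alpha^{n-1}\ne0$ on $E(Z)$. Any set containing an essential set is essential. Since $\alpha^{n-1}$ vanishes on the complement of a point of $\RP^{n-1}$,
\begin{equation}\label{eq:cover}
Z\text{ essential}\quad\Longrightarrow\quad\text{for every }x\ne0\text{ there is }c\in Z\text{ with }c^Tg(x)>0 .
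\end{equation}
For $r=2$ and $n\ge3$, the next lemma yields Calabi's theorem \cite{Calabi}.

\begin{lemma}\label{le:top}
Let $r\ge2$ and let $g$ be anisotropic. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $i_+(C(c))\ge n-r+1$ for all $c\in S^{r-1}$.
\item[(ii)] There is a compact connected essential set $\Gamma\subset S^{r-1}$ on which $i_+(C(c))\ge n-r+2$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (i) fails, and put $\ell=n-r\ge0$. Represent points of $\RP^{n-1}$ by unit vectors. Fix $0<\epsilon<\min_{|x|=1}|g(x)|$, and let
\[
X=\{(c,[x])\in S^{r-1}\times\RP^{n-1}:\ c^Tg(x)\ge\epsilon\}.
\]
The projection $X\to\RP^{n-1}$ has the section $c=g(x)/|g(x)|$. Hence $\alpha^{n-1}\ne0$ on $X$.

Let $\pi:X\to S^{r-1}$ be the other projection. Let $d(c)$ count the eigenvalues of $C(c)$ that are at least $\epsilon$, and put $D_j=\{c\in S^{r-1}:d(c)\ge j\}$. All these sets are compact and semialgebraic, so their sheaf and singular cohomology agree. Shrinking the component of $x$ in the remaining eigenspaces deforms $\pi^{-1}(c)$ onto a projective subspace of dimension $d(c)-1$; the fibre is empty if $d(c)=0$. By proper base change \cite[Chapter II]{KS}, the stalk of $R^b\pi_*\Z_2$ is therefore $\Z_2\,\alpha^b$ on $D_{b+1}$ and zero elsewhere. As $\alpha^b$ is a global section, $R^b\pi_*\Z_2$ is the constant sheaf on $D_{b+1}$, extended by zero.

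Put $\F=R\pi_*\Z_2$. Truncation at degree $\ell$ gives an exact sequence of hypercohomology groups
\[
H^{n-1}(S^{r-1},\tau_{\le\ell}\F)\longrightarrow H^{n-1}(X)\longrightarrow H^{n-1}(S^{r-1},\tau_{>\ell}\F).
\]
The first group is filtered by subquotients of the groups $H^a(D_{b+1})$ with $a+b=n-1$ and $b\le\ell$. These conditions force $a\ge r-1$, so only $H^{r-1}(D_{\ell+1})$ can contribute. That group vanishes, because the failure of (i) makes $D_{\ell+1}$ a proper closed subset of the sphere. Thus the second arrow is injective.

The cohomology sheaves of $\tau_{>\ell}\F$ are supported on $D=D_{\ell+2}$. Restriction to $D$ therefore does not change the last group. The resulting injection $H^{n-1}(X)\to H^{n-1}(D,\tau_{>\ell}\F|_D)$ factors through
\[
H^{n-1}(D,\F|_D)=H^{n-1}(\pi^{-1}(D)).
\]
So $\alpha^{n-1}\neq0$ on $\pi^{-1}(\Gamma)$ for one of the finitely many components $\Gamma$ of $D$. Since $\pi^{-1}(\Gamma)\subset E(\Gamma)$, this proves (ii).
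\end{proof}

Nontrivial zeros of surjective quadratic maps were studied by Arutyunov and Zhukovskiy \cite{AZ}. We need the following quantitative statement.

\begin{lemma}\label{le:onto}
Let $r\ge2$, let $g$ be anisotropic and surjective, and let $n>r(r-2)$. Then $i_+(C(c))\ge n-r+1$ for all $c\neq0$. In particular, $n\le2r-2$.
\end{lemma}
\begin{proof}
Suppose that Lemma \ref{le:top}(ii) holds. By \eqref{eq:cover} and surjectivity, no vector $v$ satisfies $c^Tv<0$ for all $c\in\Gamma$. Hence $0\in{\rm conv}\,\Gamma$. By the Fenchel--Bunt theorem \cite[Chapter A]{HL}, each point in the convex hull of a connected subset of $\R^r$ is a convex combination of $r$ of its points. So
\[
\sum_{j=1}^r\theta_jC(c^j)=0\qquad\text{for some }\theta\in\Delta_r,\ c^1,\dots,c^r\in\Gamma .
\]
Each $C(c^j)$ is positive definite on a subspace of codimension at most $r-2$. Since $n>r(r-2)$, these subspaces share a nonzero vector, which is a contradiction. Hence Lemma \ref{le:top}(i) holds. Applying it to $c$ and $-c$ gives $2(n-r+1)\le n$.
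\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Every range in (a) is a linear image of $R$, as observed in \cite{SX}. This gives (a)$\Leftrightarrow$(b). The supporting hyperplanes of $K$ are the hyperplanes $c^\perp$ with $c\ne0$ and $P=\sum c_iA_i\succeq0$. For such $c$,
\[
R\cap c^\perp=q(\ker P),\qquad K\cap c^\perp={\rm conv}\,q(\ker P).
\]
The sets $K\cap c^\perp$ have union $\partial K$. This proves (b)$\Rightarrow$(c)$\Leftrightarrow$(d).

Finally, suppose that (d) holds and (b) fails. Then $\M$ is hollow. Lemmas \ref{le:proj} and \ref{le:onto} with $r=k-1$ give $n\le(k-1)(k-3)$ or $n\le2k-4$. Both contradict $n>\nu(k)$.
\end{proof}

\begin{remark}
In (c), the space $\M|_{\ker P}$ has dimension at most $k-1$. For $k\le3$, condition (c) thus follows from Dines's theorem, and we recover the second half of Theorem \ref{th:old}. For any $k$ and $n>\nu(k)$, convexity follows whenever each $\M|_{\ker P}$ is covered by Theorem \ref{th:old} or is simultaneously diagonalizable. The kernels may have different dimensions.
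\end{remark}

\begin{remark}
Definiteness cannot be dropped. For every $n\ge3$, the forms $x_1x_2$, $x_2x_3$, $x_3x_1$ have no nonzero semidefinite combination. So $K=\R^3$ and (c) is vacuous. However, $(-1,-1,-1)\notin R$.
\end{remark}

\section{Explicit criteria for four real and five Hermitian forms}

\begin{definition}
A \emph{circular kernel} of $\M$ is a subspace $V=\ker P$, with $P\in\M$ and $P\succeq0$, such that $\dim V=2$ and $\dim\M|_V=3$.
\end{definition}

On a circular kernel the range is linearly isomorphic to $\{(x_1^2,x_1x_2,x_2^2)\}$, the surface of a circular cone. This is the obstruction of \cite[Proposition B.1]{DGVP}.

\begin{theorem}\label{th:four}
Let $\M\subset\Sn$ be definite of dimension $4$, so that $n\ge3$. Then $R$ is nonconvex if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $\M$ has a circular kernel.
\item[(ii)] $n=3$.
\item[(iii)] $n=4$, and $\M$ has a three-dimensional subspace $\mathcal L$ whose nonzero members are all nonsingular.
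\end{itemize}
\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose that $R$ is nonconvex, that $n\ge4$, and that (i) fails. For nonzero $P\succeq0$ in $\M$ we have $\dim\M|_{\ker P}\le3$, and equality forces $\dim\ker P\ge3$. By Theorem \ref{th:old}, condition (c) holds, so $\M$ is hollow. Apply Lemmas \ref{le:proj} and \ref{le:onto} with $r=3$. We get $n=4$ and $i_+(\pm C(c))\ge2$ for all $c\ne0$, which gives (iii).

\emph{Sufficiency.} In case (i), condition (c) fails. In case (ii), $R$ has measure zero in $\R^4$, while $K$ has interior points.

In case (iii), let $A_1,A_2,A_3$ span $\mathcal L$. The inertia is constant on the connected set $\mathcal L\setminus\{0\}$, which is invariant under $C\mapsto-C$. So it equals $(2,2)$. Since $\mathcal L$ has no positive definite member, separation puts $0$ in the convex hull of $\{(x^TA_ix)_{i\le3}:|x|=1\}$. By definiteness of $\M$, the cone $K$ then contains a point $(0,0,0,y_4)$ with $y_4\ne0$. It remains to show that the forms in $\mathcal L$ have no common zero $x\neq0$. For a smooth determinantal curve, this is part of \cite[Theorem 7.8]{PSV}.

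Suppose that such an $x$ exists. Then $C\mapsto Cx$ is an isomorphism from $\mathcal L$ onto $x^\perp$. For a unit vector $v\in x^\perp$, define $C_v\in\mathcal L$ by $C_vx=v$. The $C_v$-orthogonal complement of the isotropic vector $x$ is $v^\perp$. So $C_v$ has inertia $(1,1)$ on $v^\perp/\R x\cong\{x,v\}^\perp$. This plane is the tangent plane at $v$ to the unit sphere of $x^\perp$. The positive eigenlines of these restrictions form a continuous tangent line field on a two-sphere, which is impossible.
\end{proof}

\begin{corollary}\label{co:four}
Let $n\ge5$, and let $B_1,\dots,B_m$ be generated by four matrices whose span is definite and has no circular kernel. Then their joint numerical range is a convex cone.
\end{corollary}

For five generators and $n\ge9$, Theorems \ref{th:old} and \ref{th:four} decide condition (c) on each kernel. So Theorem \ref{th:main} is explicit in that case too.

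\begin{example}\label{ex:polygon}
Let $(a_i,b_i)$, $i=1,\dots,n$, be the vertices of a convex $n$-gon, labelled in any order, with $n\ge5$. Consider
\[
\sum_i x_i^2,\qquad\sum_i a_ix_i^2,\qquad\sum_i b_ix_i^2,\qquad\sum_{i<n}x_ix_{i+1}.
\]
A combination that involves the last form is irreducible tridiagonal, so its nullity is at most one. The other semidefinite combinations of nullity two correspond to the sides of the polygon. Such a kernel is circular exactly when the ends of the side have consecutive labels. Hence the range is convex if and only if no side has consecutive labels, as for a pentagon labelled along its pentagram. These forms are independent and not simultaneously diagonalizable, and the multiplicity required in \cite{GJK} is not constant. The nonconvex labellings also show that the convexity assertion of \cite[Theorem 6(b)]{UV} needs a hypothesis beyond a dimension bound.
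\end{example}

Hermitian forms on $\C^n$ are real forms on $\R^{2n}$, and for them we can allow one more generator. The appearance of a hyperbolic determinant below parallels the case of three real forms in \cite{Agrachev,BD}.

\begin{theorem}\label{th:herm}
Let $\M$ be a definite real space of Hermitian $n\times n$ matrices with $\dim\M\le5$. Then $R$ is nonconvex if and only if some $P\in\M$ with $P\succeq0$, possibly $P=0$, satisfies
\begin{equation}\label{eq:bloch}
\dim_\C\ker P=2,\qquad\dim\M|_{\ker P}=4 .
\end{equation}
\end{theorem}

Taking $\M={\rm span}\{I,H_1,\dots,H_4\}$, this decides convexity of the joint numerical range of any four Hermitian matrices over the unit sphere.

\begin{proof}
Under \eqref{eq:bloch}, $q(\ker P)$ is linearly isomorphic to $\{zz^*:z\in\C^2\}$. This set is nonconvex, and hence so is $R$.

Assume now that \eqref{eq:bloch} never holds. Let $V=\ker P$, with $P\succeq0$ in $\M$ and $\dim\M|_V\le4$. We claim that $q(V)$ is convex. If $\dim\M|_V\le3$, Theorem \ref{th:old} applies, since a complex line carries only one independent Hermitian form. For the same reason, there are no circular kernels. If $\dim\M|_V=4$, then $\dim_\R V\ge6$, and Theorem \ref{th:four} applies. The claim settles the case $\dim\M\le4$, with $P=0$. It also gives condition (c) when $\dim\M=5$.

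It remains to exclude a hollow $\M$ of dimension $5$. Here $n\ge3$. Take $g$ from Lemma \ref{le:proj}, with $r=4$. Since $g$ is surjective, $C(c)$ is indefinite for all $c\ne0$. From now on, eigenvalues $\lambda_1\le\dots\le\lambda_n$ and inertia are counted over $\C$.

\emph{Step 1: a separating set.} Apply Lemma \ref{le:top} in $\R^{2n}$. Alternative (i) would give both $C(c)$ and $-C(c)$ at least $n-1$ positive eigenvalues, which is impossible. So (ii) holds, and $C(c)$ has inertia $(n-1,1)$ on $\Gamma$. Let $\Omega$ be the component of $\{c\in S^3:\det C(c)\ne0\}$ containing $\Gamma$. It is essential and disjoint from $-\Omega$. The projection $E(\Omega)\to\Omega$ is a fibre bundle whose fibre is homotopy equivalent to $\RP^{2n-3}$. Since $H^{2n-1}(E(\Omega))\ne0$ and $H^3(\Omega)=0$, we have $H^2(\Omega)\ne0$. By Alexander duality, $S^3\setminus\Omega$ is disconnected.

Let $Y$ be one of its finitely many components, chosen to miss $-\Omega$. Then $O=Y\cup\Omega$ is open and connected, and it misses $-\Omega$. It also misses $-Y$, which is a component of $S^3\setminus(-\Omega)$ not containing $\Omega$. Thus $O\cap(-O)=\emptyset$. As $Y$ is a compact subset of $O$, we conclude:
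\begin{equation}\label{eq:path}
\text{every path in $S^3$ from $Y$ to $-Y$ meets $\Omega$ and later meets $-\Omega$.}
\end{equation}

\emph{Step 2: a point of inertia $(n-2,2)$.} Apply \eqref{eq:path} to a half great circle from $c\in Y$ to $-c$. It meets some $c'\in\Omega$ and later some $-c''\in-\Omega$. So $c$ is a positive combination of $c'$ and $c''$. Hence $\lambda_3>0$ on $Y$. At a boundary point of $Y$, we then have $\lambda_1<\lambda_2=0<\lambda_3$. The gradient of the simple eigenvalue $\lambda_2$ there is $g(x)\neq0$, where $x$ is its unit eigenvector. So a nearby point $c^0\in O\setminus\Omega=Y$ has inertia $(n-2,2)$.

\emph{Step 3: hyperbolicity.} Let $0\ne c\perp c^0$. By \eqref{eq:path}, as $t$ decreases from $+\infty$ to $-\infty$, the matrix $C(tc^0+c)$ passes through nonsingular values with $2$, $1$, $n-1$ and $n-2$ negative eigenvalues, in this order. These changes require at least $1$, $n-2$ and $1$ roots of its determinant, counted with multiplicity. So all $n$ roots are real, and they satisfy $t_1(c)>t_2(c)\ge\dots\ge t_n(c)$.

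Thus $\det C(\cdot)$ is hyperbolic with respect to $c^0$. By G\aa rding's theorem \cite{Garding}, its closed hyperbolicity cone
\[
\Lambda=\{tc^0+c:\ c\perp c^0,\ t\ge t_1(c)\},\qquad t_1(0)=0,
\]
is convex. It contains no line, because $t_1(c)+t_1(-c)=t_1(c)-t_n(c)>0$ for $c\ne0$. Since $g$ is surjective, some $x$ satisfies $c^Tg(x)<0$ for all $c\in\Lambda\setminus\{0\}$.

The normalized vectors $tc^0+c$ with $c\perp c^0$, $|c|=1$ and $t_2(c)<t<t_1(c)$ form a component of $\{c\in S^3:\det C(c)\ne0\}$. This component meets $\Omega$, so it equals $\Omega$. For small $\delta>0$, the two-sphere $Z\subset\Omega$ given by $t=t_1(c)-\delta$ is a deformation retract of $\Omega$. Since $E(\Omega)$ is a bundle, $Z$ is essential. But $c^Tg(x)<0$ on $Z$ for small $\delta$, contradicting \eqref{eq:cover}.
\end{proof}

\section{Sharpness of the dimension bound}

The forms $(x_1^2,x_1x_2,x_2^2)$ on $\R^2$ span a hollow space. So do the four real forms $(|u|^2,|v|^2,u\bar v)$ on $\C^2=\R^4$. In both cases $R=\partial K$. Hence $\nu(3)=2$ and $\nu(4)=4$ cannot be lowered. We now show that no bound of order $o(k^2)$ can replace $\nu(k)$.

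\begin{theorem}\label{th:sharp}
For all $p\ge2$ and $N\ge1$, there is a hollow space with $k=10p+4N+1$ and $n=p(4N+11)$. In particular, $p=2\kappa$ and $N=5\kappa$ give $k=40\kappa+1$ and $n>k^2/40$ for every integer $\kappa\ge1$.
\end{theorem}

The idea is to force one term of a vector sum to dominate the others at one interior point of $K$, so that the sum cannot vanish there. On the boundary, enough freedom remains to reach every value.

\begin{proof}
Let $\HH\supset\C$ be the quaternions, with the usual units $\mathbf i,\mathbf j$, and put $\varepsilon=1/(5p)$. The variables are
\[
t_l\in\R,\quad w_l\in\C,\quad u_l,v_l\in\HH,\quad z_l\in\HH^N\qquad(l=1,\dots,p).
\]
Write $s_l=w_1+\dots+w_{l-1}$ and $w_p=\xi+\eta\mathbf i$. Put
\[
M_l=\xi+\tfrac12w_l\mathbf j\quad(l<p),\qquad M_p=\xi+\varepsilon\eta\,\mathbf i+2\varepsilon({\rm Re}\,s_p)\,\mathbf j .
\]
Let $q$ consist of the real coordinates of
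\begin{gather*}
e=\sum_l(t_l^2+|w_l|^2),\qquad d_l=|u_l|^2+|v_l|^2,\qquad a_l=|z_l|^2,\\
b_l=(t_l+\varepsilon w_l\mathbf j)u_l,\qquad b_l'=(t_l+\varepsilon s_l\mathbf j)v_l,\qquad h=\sum_lM_lz_l .
\end{gather*}
The numbers of forms and variables are as stated, and $e+\sum_l(d_l+a_l)$ is positive definite.

\emph{Step 1: a convex set $K'$.} For a target point $y=(e,d,a,b,b',h)$ and $\beta,\beta'\ge0$, define
\[
\tau_l(\beta,\beta')=\min\Big\{\tau\ge0:\ \frac{|b_l|^2}{\tau+\beta}+\frac{|b'_l|^2}{\tau+\beta'}\le d_l\Big\}.
\]
Here $0/0=0$, a positive number divided by $0$ is $\infty$, and $\min\emptyset=\infty$. The function $\tau_l$ is jointly convex in $(y,\beta,\beta')$. It is finite exactly when $d_l>0$ or $(d_l,b_l,b_l')=0$. In that case it is nonincreasing and $1$-Lipschitz in each of $\beta$ and $\beta'$. For $1\le r\le p$ and $\omega\ge0$, let
\[
\Phi_r(\omega)=\omega+\sum_{l<r}\tau_l(0,0)+\tau_r(\varepsilon^2\omega,0)+\sum_{l>r}\tau_l(0,\varepsilon^2\omega).
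\]
Let $K'$ be the set of $y$ with $a\ge0$ for which some $\omega\ge0$ satisfies
\begin{equation}\label{eq:K}
\Phi_p(\omega)\le e,\qquad|h|\le\sum_l\sqrt{\omega a_l}.
\end{equation}
As a projection of a convex set, $K'$ is convex.

\emph{Step 2: $R\subset K'$.} Given the variables, put $\rho=\sum_{l<p}|w_l|^2$ and $\omega=|w_p|^2+\rho/2$. We have $|s_l|^2\le p\rho$ and $4\varepsilon^2p\le1/2$. So $|M_l|^2\le\omega$ for all $l$, which gives the second inequality in \eqref{eq:K}. The value $\tau=t_l^2+\varepsilon^2p\rho$ is feasible in the term $\tau_l$ of $\Phi_p(\omega)$. Therefore $\Phi_p(\omega)\le\omega+\sum_lt_l^2+\rho/25\le e$.

\emph{Step 3: realizing points of $K'$.} Fix $y\in K'$. Suppose that $w_l=0$ for $l\ne r$, and that $|w_r|^2=\omega$. Choose $t_l^2=\tau_l(\varepsilon^2|w_l|^2,\varepsilon^2|s_l|^2)$. Then suitable $u_l,v_l$ realize $(d_l,b_l,b_l')$. Indeed, if $t_l\ne0$, both multipliers are invertible, and the inequality defining $\tau_l$ is an equality. If $t_l=0$, one multiplier vanishes, since $w_l=0$ or $s_l=0$. Its target vanishes too, and its variable absorbs the slack in $d_l$. With these choices, the first form takes the value $\Phi_r(\omega)$.

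All $\Phi_r$ agree at $0$, and their difference quotients lie in $[1-p\varepsilon^2,1]\subset[1/4,1]$. So there is a unique $\omega_r\ge0$ with $\Phi_r(\omega_r)=e$, and
\[
\omega_p\le4\omega_r,\qquad|h|\le\bar h:=\sum_l\sqrt{\omega_pa_l}.
\]
Take $|w_r|^2=\omega_r$. By choosing $z_l$ with $|z_l|^2=a_l$ so that the vectors $M_lz_l$ all point in one direction, we realize every $h$ of norm $\sum_l|M_l|\sqrt{a_l}$. We use three choices.
\begin{itemize}
\item Take $r=p$ and rotate $w_p$. This realizes all norms in $[\varepsilon\sqrt{\omega_pa_p},\bar h]$. So $y\in R$ if $|h|=\bar h$ or $a_p=0$.
\item If $a_r=0$ for some $r<p$, use this $r$ and rotate $w_r$. The norm $2\varepsilon|{\rm Re}\,w_r|\sqrt{a_p}$ covers the remaining interval $[0,\varepsilon\sqrt{\omega_pa_p}]$. So $y\in R$.
\item If $d_l=0$ for some $l$, then $u_l=v_l=0$, and $t_l$ affects only $e$. Take $r=p$, a real $w_p=\xi\in[0,\sqrt{\omega_p}]$, and $t_l^2=e-\Phi_p(\xi^2)$. This realizes all norms in $[0,\bar h]$. So $y\in R$.
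\end{itemize}
Every point of $K'$ is a convex combination of two points with $|h|=\bar h$. Hence $K'=K$.

A point of $K$ not covered above has $a>0$, $d>0$ and $|h|<\bar h$. Both inequalities in \eqref{eq:K} are then strict for $\omega$ slightly below $\omega_p$. For this fixed $\omega$, the function $y\mapsto\Phi_p(\omega)$ is finite and convex on $\{d>0\}$, hence continuous there. So the point is interior to $K$. This proves $\partial K\subset R$.

\emph{Step 4: a missing point.} Let $e=d_l=1$, $b_l=b_l'=0$, $h=0$, $a_1=\dots=a_{p-1}=1$ and $a_p=p^2$. Here $\Phi_p(\omega)=\omega$, so this point is interior to $K$. In particular, the $k$ forms are independent.

Suppose that the point is attained. For each $l$ we have $u_l\ne0$ or $v_l\ne0$. Hence $t_l=0$, and $w_l=0$ or $s_l=0$. The second nonzero $w_l$, if there were one, would violate this. As $e=1$, exactly one $w_r$ is nonzero, and $|w_r|=1$. If $r<p$, then $h=M_rz_r+M_pz_p$, with $|M_rz_r|=1/2$ and $|M_pz_p|\le2/5$. If $r=p$, then
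\[
|M_pz_p|=p\sqrt{\xi^2+\varepsilon^2\eta^2}>(p-1)|\xi|\ge\Big|\sum_{l<p}M_lz_l\Big|.
\]
In both cases $h\ne0$, a contradiction.
\end{proof}

\section{An exact Yuan's lemma and its application}

Song and Xia \cite{SX} extended the alternative theorems of Yuan \cite{Yuan} and Haeser \cite{Haeser} to three generators. Their separation argument needs only convexity, and it has a converse. So the criteria above are exact for Yuan's lemma as well.

\begin{theorem}\label{th:yuan}
Let $\M$ be definite. Then $R$ is convex if and only if, for all $m\ge1$ and $B_1,\dots,B_m\in\M$,
\[
\max_ix^TB_ix\ge0\ \text{ for all }x\quad\Longrightarrow\quad\sum_it_iB_i\succeq0\ \text{ for some }t\in\Delta_m .
\]
\end{theorem}
\begin{proof}
If $R$ is convex, separate the range of $B_1,\dots,B_m$ from the open negative orthant. Conversely, let $y\in K\setminus R$. Since $R$ is a closed cone, a thin polyhedral cone around $y$ meets it only at $0$. Write this cone as $\{\ell_1\le0,\dots,\ell_m\le0\}$ with $\ell_i(y)<0$, and let $B_i$ be the matrix of $\ell_i\circ q$. The premise holds. But $\sum t_iB_i\succeq0$ would give $\sum t_i\ell_i(y)\ge0$.
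\end{proof}

Consider a nonlinear program with twice continuously differentiable data and Lagrangian $L$. Let $x^*$ be a local minimizer satisfying the Mangasarian--Fromovitz constraint qualification. Its Lagrange multipliers form a nonempty polytope \cite{Gauvin}. For each critical direction $v$, some multiplier $\mu$ satisfies $v^T\nabla^2_{xx}L(x^*,\mu)v\ge0$ \cite[Proposition 5.48]{BS}.

\begin{corollary}
Let $\mathcal C$ be a cone of critical directions such that $V=\mathcal C\cup(-\mathcal C)$ is a subspace of dimension at least $5$. Suppose that the Hessians of $L$ at the vertices of the multiplier polytope, restricted to $V$, lie in a definite space of dimension at most $4$ without a circular kernel. Then a single multiplier $\mu$ satisfies $v^T\nabla^2_{xx}L(x^*,\mu)v\ge0$ for all $v\in\mathcal C$.
\end{corollary}
\begin{proof}
The Hessian is affine in $\mu$, so the maximum of the vertex forms is nonnegative on $V$. Corollary \ref{co:four} and Theorem \ref{th:yuan} give the required convex combination of the vertices.
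\end{proof}

\section{An exact S-lemma and its application}

The S-lemma of \cite{Polyak,SX} extends in the same way.

\begin{theorem}\label{th:S}
Let $\M$ be definite. Then $R$ is convex if and only if the following holds. For all $B_0,\dots,B_m\in\M$ and $\beta_0,\dots,\beta_m\in\R$ such that some $\bar x$ satisfies $\bar x^TB_i\bar x<\beta_i$ for $i=1,\dots,m$, the two assertions below are equivalent:
\begin{itemize}
\item[(e)] $x^TB_ix\le\beta_i$ for $i=1,\dots,m$ implies $x^TB_0x\ge\beta_0$.
\item[(f)] Some $t\ge0$ satisfies $B_0+\sum_{i=1}^mt_iB_i\succeq0$ and $\beta_0+\sum_{i=1}^mt_i\beta_i\le0$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (f) implies (e). Suppose that $R$ is convex and (e) holds. Separation from the open negative orthant gives a nonzero $(t_0,\dots,t_m)\ge0$ with $\sum_{i=0}^mt_i(x^TB_ix-\beta_i)\ge0$ for all $x$. Evaluation at $\bar x$ shows that $t_0>0$. Normalize $t_0=1$; taking $x=0$, and then scaling $x$, gives (f).

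Conversely, let $y\in K\setminus R$, and let $y^0$ be a nearest point of $R$. Choose a linear function $\ell_0$ and a number $\beta_0$ with $\ell_0(y)<\beta_0<\ell_0(y^0)$. The segment $[y,y^0]$ misses the closed set $R\cap\{\ell_0\le\beta_0\}$. So some polytope $\{\ell_i\le\beta_i,\ i=1,\dots,m\}$ also misses that set, with all its inequalities strict on the segment. The forms $\ell_i\circ q$ satisfy the strict feasibility assumption and (e). But (f) would give
\[
0\le\ell_0(y)+\sum_it_i\ell_i(y)<\beta_0+\sum_it_i\beta_i\le0.\qedhere
\]
\end{proof}

\begin{corollary}
Let $n\ge5$, and let the span of $A_0,\dots,A_3\in\Sn$ be definite without a circular kernel. If the problem
\[
\min\{x^TA_0x:\ a_i\le x^TA_ix\le b_i,\ i=1,2,3\}
\]
is strictly feasible and bounded below, then its Lagrangian dual attains the same optimal value.
\end{corollary}
\begin{proof}
Apply Corollary \ref{co:four} and Theorem \ref{th:S} to the six inequalities, with $\beta_0$ equal to the optimal value.
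\end{proof}

\section{Conclusion}

For a definite space of $k$ quadratic forms in more than $\nu(k)$ variables, convexity of the joint numerical range is decided on the boundary of its convex hull. Polyak's theorem is the case $k=3$. The cases of four real and five Hermitian generators are settled here in every dimension. For $k\ge5$ we have shown that the quadratic order of $\nu(k)$ is optimal, but we have not found the best bound. In particular, we do not know whether five real forms can span a hollow space when $5\le n\le8$.

\end{document}
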